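# STAIRCASING AND THE SIZE OF THE ACTIVE SET IN TOTAL VARIATION RESTORATION OF PLANAR IMAGES WITH ROUGH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation restoration is analyzed for a bounded planar image perturbed by stationary Gaussian noise with spectral density comparable to $(1+|\omega|)^{-2-2H}$, $0<H<1$. On any open set where the clean image is locally Lipschitz, a transition occurs at $H=1/2$. For $H<1/2$ the restored image is almost surely continuous, and locally constant outside a closed set of Hausdorff dimension at most $(11+2H)/6<2$. For $H>1/2$ it is almost surely locally Lipschitz. For $H<1/4$ local constancy outside a closed null set is proved for every bounded image. Consequences for strict complementarity and, on convex domains, for the active sets of the $H^1$-regularized problem are included.

**Résumé.** On étudie la restauration par variation totale d'une image plane bornée, perturbée par un bruit gaussien stationnaire de densité spectrale comparable à $(1+|\omega|)^{-2-2H}$, $0<H<1$. Là où l'image est localement lipschitzienne, la solution est presque sûrement localement constante hors d'un fermé négligeable si $H<1/2$, et localement lipschitzienne si $H>1/2$.

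## 1. Introduction

In this paper we study when the total variation restoration of a noisy two-dimensional image is flat almost everywhere.

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $z$ the noisy image and $g>0$. Ito and Kunisch [12] consider, for small $\mu>0$, the problem

$$\min \int_\Omega\Big(\frac\mu2|\nabla u|^2+g|\nabla u|\Big)+\frac12\int_\Omega|u-z|^2\quad\text{over } u\in H_0^1(\Omega).\tag{1.1}$$

Our main object is the solution $u$ of

$$\min\ g\,TV(u)+\frac12\int_\Omega|u-z|^2\quad\text{over }u\in BV(\Omega),\qquad TV(u)=\int_\Omega|Du|+\beta\int_{\partial\Omega}|u|.\tag{1.2}$$

The choice $\beta=1$ gives the limit of (1.1) as $\mu\to0$, and $\beta=0$ gives the Rudin–Osher–Fatemi model. We treat both. The method of [12] rests on the active set $\{\nabla u=0\}$. Its analysis is confined to the discrete problem, partly because $|\nabla u|$ may degenerate in an uncontrolled way, and its local part assumes strict complementarity. This raises the question of what the active set and the multiplier look like when the data are noisy.

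We take $z=f+\xi$. The image $f\in L^\infty(\Omega)$ is deterministic, and $G\subset\Omega$ denotes an open set, possibly empty, on which $f$ is locally Lipschitz. For blocky images $G$ has full measure. The noise $\xi$ is a continuous, centered, stationary Gaussian field whose spectral density satisfies

$$c_0(1+|\omega|)^{-2-2H}\le S(\omega)\le C_0(1+|\omega|)^{-2-2H},\qquad 0<H<1,\tag{1.3}$$

with positive constants $c_0,C_0$. Matérn fields are examples. No condition is placed on the size of $g$ or of the noise. The following statements hold almost surely.

(i) If $H<1/2$, then $u$ is Hölder continuous on compact subsets of $G$ with every exponent below $(1+4H)/3$. Unless $Du=0$ in $G$, the Hausdorff dimension of the support of $Du$ satisfies
$$\tfrac43(1+H)\le\dim\big(G\cap\operatorname{supp}|Du|\big)\le\tfrac{11+2H}{6}<2.\tag{1.4}$$
Thus $u$ is a devil's staircase in $G$. It has no jumps, and it is locally constant on an open set of full measure.

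(ii) If $H>1/2$, then $u$ is locally Lipschitz in $G$. Hence $\{\nabla u\ne0\}$ has positive measure in every disc in $G$ on which $u$ is not constant.

(iii) If $H<1/4$, then for arbitrary $f\in L^\infty(\Omega)$ the solution is locally constant on an open set of full measure in $\Omega$.

Since $u\to z$ in $L^2$ as $g\to0$, the solution is nonconstant on a given disc with probability tending to one. We do not determine the exact dimension in (1.4), nor whether the support of $Du$ is a null set when $H=1/2$.

The tendency of (1.2) to create flat zones is known as staircasing; see [10] for an early account. For discrete models it was explained in [16]. In one dimension it is well understood [4, 18]. In particular, noise of infinite variation on every interval produces a dense open set of flat points [4], and this covers all $H<1$. Dimension results related to the one-dimensional case go back to [19]. For the continuous problem in the plane, flat zones are known to occur at extrema [13]. Flat zones of the clean image persist under small noise if a source condition holds [7], and Hölder continuity of $z$ is inherited by $u$ [5]. We know of no earlier result showing that noise makes the flat zones fill a planar domain.

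The threshold $1/2$ arises because integration along a level line smooths the noise by half a derivative. Two level lines at distance $w$ are shown to stay parallel over a length close to $w^{(1-2H)/3}$ when $H<1/2$. This is the length predicted by the energy balance of Imry and Ma [11]; see [17] for minimizing curves in white noise. Our proof borrows the averaging device of [6, 8]. We then show that closely packed level lines are destroyed by a very small Cameron–Martin shift of the noise. Perturbation arguments of this type appear in [1] and, with a perturbation adapted to a minimizer, in [9].

Section 2 collects the facts on level sets. Section 3 contains the averaging estimates and the regularity of $u$. Staircasing is proved in Section 4. In Section 5 we return to (1.1) and to strict complementarity.

## 2. Level sets and necessary optimality condition

Dividing $u$ and $z$ by $g$, we assume $g=1$. Points are written $\mathbf x=(x,y)$, and $\|z\|_\infty$ is the norm in $L^\infty(\Omega)$.

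### 2.1. Minimal sets

Let $P$ be the perimeter relative to $\Omega$. For $E\subset\Omega$ and a level $r$ put

$$J_r(E)=P(E)+\beta\operatorname{sgn}(r)\int_{\partial\Omega}1_E+\int_E(r-z).$$

The level zero is counted twice, as $0^-<0^+$, with signs $-1$ and $+1$. A minimizer of $J_r$ is called a *minimal set* of level $r$. Such sets exist, and by the coarea formula $\{u>r\}$ is one of them for almost every $r$ (see [5, 7]). If $|r|>\|z\|_\infty$, the only minimal set is $\emptyset$ or $\Omega$.

Submodularity of the perimeter gives $J_r(E\cup F)+J_{r'}(E\cap F)\le J_r(E)+J_{r'}(F)$ for $r\le r'$. Hence, if $E$ is minimal of level $r$ and $F$ is arbitrary,

$$J_{r'}(F\cup E)\le J_{r'}(F)\ \text{ for }r'\le r,\qquad J_{r'}(F\cap E)\le J_{r'}(F)\ \text{ for }r'\ge r.\tag{2.1}$$

In particular, the union of two minimal sets is minimal for the smaller of their levels.

We use two facts on almost minimizers of the perimeter in the plane [14, Chapters 21, 26 and 28].

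**(R1)** After modification on a null set, a minimal set $E$ has $C^1$ boundary in $\Omega$. We write $\partial E$ for this boundary and $\nu_E=(\nu_1,\nu_2)$ for the outer normal.

**(R2)** Let $E_n$ be minimal sets for uniformly bounded data and levels, with $E_n\to E$ in $L^1$. If $\mathbf x_n\in\partial E_n$ tends to $\mathbf x\in\Omega$, then $\mathbf x\in\partial E$ and $\nu_{E_n}(\mathbf x_n)\to\nu_E(\mathbf x)$.

Let $\Sigma$ be the closure in $\Omega$ of the union of the boundaries of all minimal sets. It is the analogue of the extended support of [7]. By the coarea formula $\operatorname{supp}|Du|\subset\Sigma$, so $u$ is locally constant on $\Omega\setminus\Sigma$.

**Lemma 2.1.** *For $\Lambda>0$ and compact $Q\subset\Omega$ there is $\eta>0$ with the following property. Let $E,F$ be minimal sets for data $z,\tilde z$ bounded by $\Lambda$. Suppose that they are nested, or that they have the same level and $\|z-\tilde z\|_\infty\le\eta$. Then*
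$$|\nu_E(\mathbf x)-\nu_F(\mathbf x')|\le\tfrac1{20}\quad\text{for }\mathbf x\in\partial E\cap Q,\ \mathbf x'\in\partial F\cap Q,\ |\mathbf x-\mathbf x'|\le\eta .$$

*Proof.* Otherwise take counterexamples with $\eta\to0$. Along a subsequence the data converge weakly$^*$, the levels converge with fixed signs, and the sets converge in $L^1$. The limits $E,F$ are minimal. By (R2) they have a common boundary point $\mathbf x$ with different normals, which is impossible for nested sets.

In the other case $E$ and $F$ minimize the same functional. Then so do $E\cap F$ and $E\cup F$, and $P(E\cap F)+P(E\cup F)=P(E)+P(F)$. At $\mathbf x$ the density of $E\cap F$ is below $1/2$ and that of $E\cup F$ is above $1/2$. By (R1) neither set has boundary near $\mathbf x$. Since submodularity holds for the perimeter measures, the equality of perimeters fails. □

### 2.2. The equation of the level lines

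Fix a closed square $Q\subset\Omega$ with sides parallel to the axes. A *crossing* of the line $x=x_0$ is a minimal set $E$, of level $r$, together with a point $(x_0,y_0)\in\partial E\cap Q$ at which $\nu_2\ge3/5$. We call $y_0$ its height. Every unit normal satisfies $\nu_2\ge0.7$ in one of the four frames obtained by right-angle rotations. These rotations preserve (1.3).

Let $\|z\|_\infty\le\Lambda$, where we always take $\Lambda$ so large that $\Omega\subset[-\Lambda,\Lambda]^2$. Apply Lemma 2.1 with $E=F$ on a neighborhood of $Q$. It yields $\ell\in(0,1/4]$, depending on $\Lambda$ and $Q$, such that for every crossing the set $E$ coincides with a subgraph $\{y<\gamma(x)\}$ in the box

$$|x-x_0|<\ell,\qquad|y-y_0|<3\ell,\tag{2.2}$$

where $|\gamma'|\le2$. Put $p=\gamma'/\sqrt{1+\gamma'^2}$, so that $|p|\le0.9$. The *datum* of the crossing is $\tau=(y_0,p(x_0),r)$.

Let $\Phi(p)=p/\sqrt{1-p^2}$ for $|p|\le0.9$, extended continuously by constants. Then $|\Phi|\le3$ and $0\le\Phi'\le13$, with $\Phi'\ge1$ on $(-0.9,0.9)$. Variation of $\gamma$ shows that $|p'|\le2\Lambda$. If $z$ is continuous in the box, it gives

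$$\gamma'=\Phi(p),\qquad p'=r-z(x,\gamma).\tag{2.3}$$

## 3. Averaging along level lines

In this section $Q\subset G$. After decreasing $\ell$, only the values of $f$ near $Q$ enter (2.3). In that system we may therefore take $f$ bounded and Lipschitz on $\mathbb R^2$. An *extremal* is a solution $(\gamma,p,r)$ of (2.3) on an interval, with $|x|,|\gamma|,|r|\le\Lambda$ and $|p|\le0.9$.

We write $w_k=2^{-k}$, or simply $w$. Events indexed by $k$ are *negligible* if their probability is $O(w^n)$ for every $n$. Constants may depend on the fixed parameters, including $\Lambda$ and $Q$, but not on $k$.

### 3.1. Decomposition of the noise

Let $\pi_k(\omega)=w_k^{2+2H}(1+w_k^2|\omega|^2)^{-8}$ for $k\ge0$. The sum $\sum_j\pi_j$ is comparable to $(1+|\omega|)^{-2-2H}$. Hence $S_k=S\pi_k/\sum_j\pi_j$ is comparable to $\pi_k$, uniformly in $k$. We realize the noise as $\xi=\sum_k\xi_k$, with independent stationary Gaussian fields $\xi_k$ of spectral density $S_k$. The next lemma shows that the series converges locally uniformly.

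**Lemma 3.1.** *(a) Let $M_k$ be the supremum of $w^{a-H}|\partial_y^a\xi_k|$ over $0\le a\le3$ and a fixed bounded set. Then $\mathbb P(M_k>t)\le Cw^{-2}e^{-ct^2}$. In particular $Z_0=\sup_kM_k/(1+k)$ has finite moments of all orders.*

*(b) For a deterministic continuous function $\Gamma$ on an interval $I$ and $0\le a\le2$,*
$$\operatorname{Var}\int_I\partial_y^a\xi_k(x,\Gamma(x))\,dx\le Cw^{2H+1-2a}|I|.$$

*Proof.* The field $w^{-H}\xi_k(w\,\cdot)$ has spectral density at most $C(1+|\omega|^2)^{-8}$. Its $W^{5,2}$ norm on a unit square therefore has bounded second moment. Part (a) follows from the embedding into $C^3$, Gaussian concentration and a union bound.

For (b) use $|\omega|^{2a}S_k\le Cw^{2+2H-2a}(1+w^2|\omega|^2)^{-2}$. The Fourier transform of the right side is bounded by $Cw^{2H-2a}e^{-|\mathbf x|/(2w)}$. Thus the variance is at most $Cw^{2H-2a}\int_I\int_Ie^{-|x-x'|/(2w)}dx\,dx'$. □

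### 3.2. Comparison of two curves

For a Lipschitz function $\delta$ and a base point $x_1$ set
$$V(x)=|\delta(x_1)|+\Big|\int_{x_1}^x|\delta'|\Big|.$$
Let $\psi\in C^1$, let $\gamma$ be continuous, and put $T(x,v)=\int_{x_1}^x\psi(s,\gamma(s)+v)\,ds$. Differentiating $T(x,\delta(x))$ gives
$$\int_{x_1}^x\psi(s,\gamma+\delta)\,ds=T(x,\delta(x))-\int_{x_1}^x\partial_vT(s,\delta(s))\,\delta'(s)\,ds .$$
Consequently, if $|\delta|\le1$,

$$\Big|\int_{x_1}^x\big(\psi(s,\gamma+\delta)-\psi(s,\gamma)\big)ds\Big|\le2V(x)\sup_{I,\ |v|\le1}\Big|\int_I\partial_y\psi(s,\gamma+v)\,ds\Big|,\tag{3.1}$$

where $I$ ranges over the intervals between $x_1$ and $x$.

**Lemma 3.2.** *Let $L>0$, $w\ge0$, $\rho\in\mathbb R$ and $x_1\in I\subset[x_1-L,x_1+L]$. Suppose that on the interval $I$ we have $\delta'=c(x)q$ with $0\le c\le13$, and*
$$L\,|q(x)-q(x_1)-\rho(x-x_1)|\le10^{-3}\,(V(x)+w).\tag{3.2}$$
*Put $d=|\delta|+L|q|+L^2|\rho|$. Then, with an absolute constant $C$:*

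*(a) $d(x)+V(x)\le C(d(x_1)+w)$ on $I$.*

*(b) If $I=[x_1-L,x_1+L]$, $c\ge1$, $\delta\ge0$ and $\rho\le0$, then $d(x_1)\le C(\delta(x_1)+w)$.*

*Proof.* By (3.2), $L|q|\le d(x_1)+10^{-3}(V+w)$. Since $V$ increases away from $x_1$, integration gives $V\le14\,d(x_1)+0.013\,(V+w)$. Thus $V\le28\,d(x_1)+w$, and (a) follows.

Reflection about $x_1$, combined with $q\mapsto-q$, preserves the hypotheses of (b). So assume $q(x_1)\le0$. Then
$$0\le\delta(x_1+L)\le\delta(x_1)-L|q(x_1)|-\tfrac12L^2|\rho|+0.013\,(28\,d(x_1)+2w).$$
Since $0.013\cdot28<1/2$, this proves (b). □

### 3.3. The averaging estimate

For $0<\kappa\le1$ we say that $(A_\kappa)$ holds if there is a random variable $Z$ with finite moments of all orders such that

$$\Big|\int_I\partial_y^a\xi_k(x,\gamma(x)+v)\,dx\Big|\le Z(1+k)\,w_k^{H+\frac12-a-\frac\kappa2}\,(|I|+w_k^\kappa)\tag{3.3}$$

for all $k\ge0$, $a\in\{0,1\}$, $|v|\le1$, all extremals, and all intervals $I$ in their domains. Property $(A_1)$ holds with $Z=Z_0$.

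Extremals depend on $\xi_k$, so Lemma 3.1(b) does not apply to them. We compare them with solutions of the *truncated system*, which is (2.3) with $z$ replaced by $z_k=f+\sum_{j<k}\xi_j$.

**Lemma 3.3.** *Assume $(A_\kappa)$. Let $0<\kappa'\le\kappa$ satisfy*
$$\sigma:=2\kappa'+H-\tfrac12-\tfrac\kappa2>0,\tag{3.4}$$
*and put $L=w^{\kappa'}$. Outside a negligible event the following holds. Let $x_1\in I\subset[x_1-L,x_1+L]$. Let $(\gamma,p,r)$ be an extremal on $I$, and let $(\tilde\gamma,\tilde p,\tilde r)$ be an extremal or a solution of the truncated system on $I$. If $|\tilde\gamma(x_1)-\gamma(x_1)|\le1/2$, then $\delta=\tilde\gamma-\gamma$, $q=\tilde p-p$ and $\rho=\tilde r-r$ satisfy (3.2).*

*Proof.* Let $|I'|\le L$. Summing (3.3) over $j\ge k$ with $a=0$ gives, along every extremal,
$$L\Big|\int_{I'}(z-z_k)(x,\gamma)\,dx\Big|\le CZk\,w^{H+\frac12-\frac\kappa2}L^2=CZk\,w^{1+\sigma}.$$
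For $a=1$ and $j<k$, each of the two terms of $w_j^{H-\frac12-\frac\kappa2}(L+w_j^\kappa)$ is monotone in $j$. Bounding them by their values at $j=0$ and $j=k$ yields
$$L\sum_{j<k}\Big|\int_{I'}\partial_y\xi_j(x,\gamma+v)\,dx\Big|\le CZk^2(L+w^\sigma).$$
For large $k$ we have $|\delta|\le1$, because slopes are bounded by $3$. Subtract the equations for $\tilde p$ and $p$ and integrate. Use (3.1) for $\sum_{j<k}\xi_j$ and the Lipschitz bound for $f$. The left side of (3.2) is then at most
$$C(1+Z)k^2(L+w^\sigma)\,(V(x)+w).$$
Since $Z$ has all moments, the prefactor exceeds $10^{-3}$ only on a negligible event. □

For given $w$ and $L$ we introduce a norm and a lattice in the space of data:
$$\|(y,p,r)\|=|y|+L|p|+L^2|r|,\qquad\mathcal T=w\mathbb Z\times\tfrac wL\mathbb Z\times\tfrac w{L^2}\mathbb Z .$$
Every datum is within $2w$ of $\mathcal T$. Let $\Gamma_{x_0,\tau}$ be the first component of the solution of the truncated system with datum $\tau$ at $x_0$. It is defined for all $x$, has slope at most $3$, and depends only on $\xi_0,\dots,\xi_{k-1}$.

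**Proposition 3.4.** *Let $\kappa_H=\max\{0,(1-2H)/3\}$. Then $(A_\kappa)$ holds for every $\kappa\in(\kappa_H,1/2]$.*

*Proof.* We show that $(A_\kappa)$ implies $(A_{\kappa'})$ whenever $0<\kappa'\le\min\{\kappa,1/2\}$ satisfies (3.4). This suffices. Indeed, (3.4) reads $\kappa'>(1-2H+\kappa)/4$. It permits the step from $1$ to $1/2$, and its right side is a contraction in $\kappa$ with fixed point $(1-2H)/3$.

Let $L=w^{\kappa'}$. Consider the curves $\Gamma=\Gamma_{x_0,\tau}$ with $x_0\in w\mathbb Z$, $\tau\in\mathcal T$ and all coordinates bounded by $\Lambda+1$. Their number is polynomial in $1/w$, and they are independent of $\xi_k$. Outside a negligible event we have $M_k\le k$ and

$$\Big|\int_I\partial_y^a\xi_k(x,\Gamma+v)\,dx\Big|\le Ck\,w^{H+\frac12-a}L^{\frac12}\tag{3.5}$$

for all these curves, $a\le2$, $|v|\le2$ and $I\subset[x_0-L,x_0+L]$. When $v$ and the endpoints of $I$ lie in $w^2\mathbb Z$, this follows from Lemma 3.1(b) and a union bound, each failure having probability at most $2e^{-ck^2}$. Rounding to that grid costs at most $CM_kw^{H+1-a}$.

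Now take an extremal and an interval $I$ in its domain with $w\le|I|\le L$. Choose $x_0\in I\cap w\mathbb Z$ and a lattice point $\tau$ nearest to $(\gamma(x_0),p(x_0),r)$. By Lemmas 3.3 and 3.2(a), outside a negligible event, both $\sup_I|\gamma-\Gamma|$ and $\int_I|\gamma'-\Gamma'|$ are at most $Cw$. Apply (3.1) along $\Gamma+v$ with $\psi=\partial_y^a\xi_k$. It shows that (3.5) holds with $\gamma$ in place of $\Gamma$, for $a\le1$ and $|v|\le1$.

Shorter intervals are covered by $M_k\le k$, and longer ones by subdivision. Thus the best constant $Z_k'$ in (3.3), for the index $k$ and the exponent $\kappa'$, is bounded by a fixed $C$ outside a negligible event. It is always at most $Z_0w^{-1/2}$. By the Cauchy–Schwarz inequality, $\sup_kZ'_k$ has all moments. □

**Corollary 3.5.** *Let $\kappa\in(\kappa_H,1/2]$ and $L=w^\kappa$. There is $K\ge1$ such that, outside a negligible event, the following holds for all $x_0$ whenever $\|z\|_\infty\le\Lambda$.*

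*(T1) Two crossings of $x=x_0$ whose heights differ by at most $\ell$ have data and graphs satisfying*
$$\|\tau-\tilde\tau\|\le K\Big(\min_{|x-x_0|\le L}|\gamma-\tilde\gamma|+w\Big).$$

*(T2) If the datum of a crossing is within $2w$ of $\tau\in\mathcal T$, then $|\gamma-\Gamma_{x_0,\tau}|\le Kw$ for $|x-x_0|\le L$.*

*Proof.* Condition (3.4) holds with $\kappa'=\kappa$, so (T2) follows from Lemmas 3.3 and 3.2(a).

For (T1) we may assume $L\le\ell/8$. By (2.1), the function $\max(\gamma,\tilde\gamma)$ on $|x-x_0|\le2L$ is an extremal for the smaller of the two levels. Compare it with $\gamma$ and with $\tilde\gamma$, taking for $x_1$ a point where the minimum in (T1) is attained. In both comparisons $\delta\ge0$, $\rho\le0$ and $c\ge1$. Lemma 3.2(b) bounds $d(x_1)$, and Lemma 3.2(a) then bounds $d(x_0)$. □

**Remark 3.6.** Let $f$ be merely bounded and $Q\subset\Omega$ any square. Then (T1) and (T2) hold with $\kappa=1/2$ for all large $k$, if $\Gamma_{x_0,(y,p,r)}$ is redefined as the line through $(x_0,y)$ with slope $\Phi(p)$. Indeed, $|p'|\le2\Lambda$ bounds the left side of (3.2) by $CL^2=Cw$. So Lemma 3.2 applies with $w$ replaced by a constant multiple of $w$. □

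### 3.4. Regularity of the restored image

**Theorem 3.7.** *Assume (1.3), and let $f\in L^\infty(\Omega)$ be locally Lipschitz on $G$. Almost surely:*

*(a) if $H\le1/2$, then $u\in C^\theta_{\rm loc}(G)$ for all $\theta<(1+4H)/3$;*

*(b) if $H>1/2$, then $u$ is locally Lipschitz in $G$.*

*Proof.* (a) Fix $Q\subset G$ and $\kappa\in(\kappa_H,1/2]$. Almost surely $\|z\|_\infty\le\Lambda$ for some integer $\Lambda$. By the Borel–Cantelli lemma, (T1) holds in all four frames for all large $k$.

Take a disc of radius $w$ in a fixed compact subset of the interior of $Q$. For almost all $r,\tilde r$ between the essential infimum and supremum of $u$ on the disc, $\{u>r\}$ and $\{u>\tilde r\}$ are nested minimal sets whose boundaries meet the disc. By Lemma 2.1, in one of the frames they have crossings of a common line with heights differing by at most $6w$. Then (T1) gives $|r-\tilde r|\le Cw/L^2$. Thus the essential oscillation of $u$ on the disc is at most $Cw^{1-2\kappa}$. Let $\kappa\downarrow\kappa_H$ along a sequence, and cover $G$ by countably many squares.

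(b) Choose $0<\kappa<\min\{2H-1,1/2\}$. The bounds (3.3) with $a=1$ are now summable over all $k$. Apply (3.1) to each $\xi_k$. For two extremals and any $L\le\ell/8$, the left side of (3.2) is at most $CL(1+Z)V(x)$. Hence (3.2) holds with $w=0$ for some random $L>0$, and so does (T1). The argument of (a), with this fixed $L$, bounds the oscillation on small discs by a multiple of their radius. □

**Corollary 3.8.** *If moreover $H\le1/2$, then almost surely $\dim(D\cap\operatorname{supp}|Du|)\ge\frac43(1+H)$ for every open disc $D\subset G$ on which $u$ is not constant.*

*Proof.* By continuity, $D$ contains a closed rectangle made of parallel segments on each of which $u$ is nonconstant. Outside $\operatorname{supp}|Du|$ the function takes only countably many values. Hence it maps the intersection of each segment with $\operatorname{supp}|Du|$ onto a set of positive length. That intersection has positive $\mathcal H^\theta$-measure for every $\theta$ as in Theorem 3.7(a). The slicing inequality [15, Theorem 7.7] gives $\mathcal H^{1+\theta}(D\cap\operatorname{supp}|Du|)>0$. □

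## 4. Complete staircasing

**Theorem 4.1.** *Assume (1.3), and let $f\in L^\infty(\Omega)$ be locally Lipschitz on the open, possibly empty, set $G$. Almost surely,*
$$\dim(\Sigma\cap G)\le\frac{11+2H}6\quad\text{if }H<\tfrac12,\qquad\qquad\dim\Sigma\le\frac{15+4H}8\quad\text{if }H<\tfrac14 .$$

For the first bound we take $Q\subset G$ and $\kappa\in(\kappa_H,1/2]$. For the second we take $Q\subset\Omega$ and $\kappa=1/2$. In both cases (T1) and (T2) are available with $L=w^\kappa$. Throughout this section $k$ is large.

Let $N(x_0,w)$ be the largest number of crossings of $x=x_0$ whose heights are mutually at least $w$ apart. Put
$$n_\Lambda(w)=\sup_{x_0}\mathbb E\big[N(x_0,w)\,1_{\{\|z\|_\infty\le\Lambda\}}\big].$$
Trivially $N\le C/w$. Our aim is to improve this exponent.

### 4.1. Barriers

Fix $x_0$, $\Lambda$ and $\varepsilon\in(0,1/4)$. For $\tau\in\mathcal T$ write $\Gamma=\Gamma_{x_0,\tau}$. Let $U$ be the indicator function of
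$$\{|x-x_0|\le L/2,\ |y-\Gamma(x)|\le(K+4)w\},$$
convolved with a standard mollifier of radius $w$. Since $|\Gamma'|\le3$,

$$\begin{aligned}&U=1\ \text{ on }\{|x-x_0|\le L/4,\ |y-\Gamma|\le Kw\},\\&\operatorname{supp}U\subset\{|x-x_0|\le L,\ |y-\Gamma|\le(K+8)w\}.\end{aligned}\tag{4.1}$$

Define
$$m=w^{H+\frac32}L^{-\frac12},\qquad\phi=-m\,\partial_yU,\qquad b=\tfrac12mL,\qquad s=b\,w^{8\varepsilon}.$$
Replacing $z$ by $z+t\phi$ replaces $J_r$ by $J_r+tB$. If $\operatorname{supp}U\subset\Omega$, then
$$B(E)=m\int_E\partial_yU=m\int_{\partial E}U\,\nu_2\,d\mathcal H^1 .$$
Thus $B(E)=0$ if $E$ contains $\operatorname{supp}U$ or is disjoint from it. Note also that $\|\phi\|_\infty\le Cm/w\to0$.

A minimal set is said to be *near* $\tau$ if it has a crossing of $x=x_0$ whose datum is within $w^{1-2\varepsilon}$ of $\tau$. In that case $\operatorname{supp}U$ lies within distance $o(1)$ of the crossing point.

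Let $\mathcal A_\tau$ be the event that $\|z\|_\infty\le\Lambda+1$ and some minimal set is near $\tau$. Let $\mathcal E_\tau$ be the event that $\|z\|_\infty\le\Lambda$ and the following two conditions hold.

**(E1)** There are minimal sets $E_-\supset E_+$, with levels $r_-\le r_+$ of the same sign, such that $E_-$ is near $\tau$ and
$$\operatorname{supp}U\subset E_-\setminus E_+,\qquad(r_+-r_-)\,|E_-\setminus E_+|\le s .$$

**(E2)** Some minimal set $F$ satisfies $B(F)\ge b$.

Inclusions are understood up to null sets. The events are measurable by compactness and (R2). Only polynomially many of them are nonempty, and sums over $\tau$ are restricted to those.

**Lemma 4.2.** *Keep $U$ fixed, and let $z$ satisfy the conditions defining $\mathcal E_\tau$. Then $z+t\phi$ violates (E2) for $t>s/b$, and satisfies the conditions defining $\mathcal A_\tau$ for $0\le t\le1$.*

*Proof.* Let $F$ minimize $J_r+tB$ with $t>0$. We find a set $F'$ with $B(F')=0$ and $J_r(F')\le J_r(F)+s$. This gives $tB(F)\le s$, which is the first claim.

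If $r\le r_-$, take $F'=F\cup E_-$. If $r\ge r_+$, take $F'=F\cap E_+$. Both choices work by (2.1). In the remaining case put $F''=(F\cup E_+)\cap E_-$. Then $J_r(F'')\le J_r(F)$ by (2.1). Since $r$ and $r_-$ have the same sign and $E_-$ is minimal,
$$J_r(E_-)-J_r(F'')\le(r-r_-)\,|E_-\setminus F''|\le s .$$
So we may take $F'=E_-$.

Now let $0\le t\le1$, and let $F$ minimize $J_{r_-}+tB$. Apply Lemma 2.1 to $E_-$ and $F$ on a neighborhood of $Q$. Since $E_-$ is near $\tau$, we get $\nu_2>0$ on $\partial F\cap\operatorname{supp}U$. Thus $B(F)\ge0=B(E_-)$. Consequently $E_-$ also minimizes $J_{r_-}+tB$, and it is still near $\tau$. Finally $\|z+t\phi\|_\infty\le\Lambda+1$. □

**Lemma 4.3.** *Uniformly in $x_0$ and $\tau$,*
$$\mathbb P(\mathcal E_\tau)\le Ck\,w^{8\varepsilon}\,\mathbb P(\mathcal A_\tau)+2e^{-k^2/2}.$$

*Proof.* Condition on $\xi_0,\dots,\xi_{k-1}$. This fixes $U$ and $\phi$. We have $|D^j\phi|\le Cmw^{-1-j}$ for $j\le8$, and $|\operatorname{supp}\phi|\le CLw$. Since $S_k\ge c\pi_k$, the norm of $\phi$ in the Cameron–Martin space of $\xi_k$ satisfies
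$$\|\phi\|_{CM}^2=c\int\frac{|\hat\phi|^2}{S_k}\le Cw^{-2-2H}\sum_{j\le8}w^{2j}\|D^j\phi\|_{L^2}^2\le Cw^{-3-2H}m^2L=C .$$
Hence $z=z^\perp+X\phi$, where $X$ is independent of $z^\perp$ and is centered Gaussian with standard deviation $v=1/\|\phi\|_{CM}\ge c$.

Condition also on $z^\perp$. The two events become subsets $\mathcal E$ and $\mathcal A$ of the $X$-axis. By Lemma 4.2, $\mathcal E$ has diameter at most $w^{8\varepsilon}\le1/k$, and $\mathcal E+[0,1]\subset\mathcal A$.

If $\mathcal E$ misses $[-vk,vk]$, its probability is at most $2e^{-k^2/2}$. Otherwise choose $t_0$ in the intersection. The density of $X$ varies by a bounded factor on $[t_0-1/k,t_0+1/k]$. This interval contains $\mathcal E$, and its right half lies in $\mathcal A$. So $\mathbb P(X\in\mathcal E)\le Ckw^{8\varepsilon}\,\mathbb P(X\in\mathcal A)$. □

### 4.2. Counting level lines

**Proposition 4.4.** *For every $\Lambda$ and all large $k$,*
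$$n_\Lambda(w)\le C\big(n_\Lambda(w^{1-\varepsilon})+w^\varepsilon\,n_{\Lambda+1}(w)+s^{-1/2}\big).\tag{4.2}$$

*Proof.* All counts below are polynomially bounded in $1/w$. We may therefore disregard the negligible events on which (T1) or (T2) fails for $\Lambda$ or $\Lambda+1$.

Let $\|z\|_\infty\le\Lambda$ and $N(x_0,w)>0$. By the pigeonhole principle there are crossings $F_0,\dots,F_n$, with heights $y_0>\dots>y_n$ in an interval of length $\ell$, such that
$$y_{i-1}-y_i>K(2K+9)\,w,\qquad n+1\ge cN(x_0,w).$$
Put $E_i=\bigcup_{j\ge i}F_j$. By (2.1) these are nested minimal sets with levels $r_0\le\dots\le r_n$ in $[-\Lambda,\Lambda]$. By (2.2), $E_i$ coincides with $F_i$ near $(x_0,y_i)$, so it has a crossing there. Let $\gamma_i$ be its graph.

From the indices $0<i<n$ we discard three kinds.

1. Those with $y_{i-1}-y_i>w^{1-\varepsilon}$. There are at most $N(x_0,w^{1-\varepsilon})$ of them.
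2. Those for which $r_{i-1}$ and $r_{i+1}$ have different signs. There are at most two.
3. Those with $(r_{i+1}-r_{i-1})|E_{i-1}\setminus E_{i+1}|>s$. The first factors sum to at most $4\Lambda$ and the second to at most $2|\Omega|$. By the Cauchy–Schwarz inequality there are at most $Cs^{-1/2}$ such indices.

Let $i$ be a remaining index, and let $\tau\in\mathcal T$ be nearest to the datum of $E_i$. Different indices give different $\tau$. We check that $\mathcal E_\tau$ occurs.

By (T2) and (4.1), $U=1$ on the graph of $\gamma_i$ for $|x-x_0|\le L/4$. Hence $B(E_i)\ge b$, which is (E2). Also $|y-\gamma_i(x)|\le(2K+8)w$ on $\operatorname{supp}U$. On the other hand, (T1) and the separation of the heights give $|\gamma_{i\pm1}-\gamma_i|>(2K+8)w$ for $|x-x_0|\le L$. Thus $\operatorname{supp}U\subset E_{i-1}\setminus E_{i+1}$. By (T1) again, the datum of $E_{i-1}$ is within $Cw^{1-\varepsilon}\le w^{1-2\varepsilon}$ of $\tau$. So (E1) holds with $E_\pm=E_{i\pm1}$.

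We have shown that, if $\|z\|_\infty\le\Lambda$,

$$cN(x_0,w)\le4+N(x_0,w^{1-\varepsilon})+Cs^{-1/2}+\sum_\tau1_{\mathcal E_\tau}.\tag{4.3}$$

Next let $\|z\|_\infty\le\Lambda+1$, and choose a family of crossings realizing $N(x_0,w)$. The height of any crossing is within $w$ of the height of a member of this family. By (T1) their data are within $Cw$. A ball of radius $2w^{1-2\varepsilon}$ contains at most $Cw^{-6\varepsilon}$ points of $\mathcal T$. Therefore

$$\sum_\tau1_{\mathcal A_\tau}\le Cw^{-6\varepsilon}N(x_0,w)\,1_{\{\|z\|_\infty\le\Lambda+1\}}.\tag{4.4}$$

Take expectations in (4.3), and apply Lemma 4.3 and (4.4). Since $kw^{2\varepsilon}\le w^\varepsilon$, we obtain (4.2). □

*Proof of Theorem 4.1.* Let $\alpha\le1$ be the infimum of all $a\ge0$ such that $n_\Lambda(w)=O(w^{-a})$ for every $\Lambda$. By monotonicity in $w$ it suffices to test dyadic $w$. From (4.2),
$$\alpha\le\max\Big\{(1-\varepsilon)\alpha,\ \ \alpha-\varepsilon,\ \ \tfrac12\big(H+\tfrac32+\tfrac\kappa2\big)+4\varepsilon\Big\}.$$
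If $\alpha>0$, the first two entries are smaller than $\alpha$. Letting $\varepsilon\to0$, we get in all cases
$$\alpha\le\alpha_\kappa:=\tfrac14(2H+3+\kappa).$$

Let $Q'$ be an open square whose closure lies in the interior of $Q$. At a boundary point of a minimal set in $Q'$ we have $\nu_2\ge0.7$ in one of the four frames. Following the graph, we reach a crossing of a line $x=x_0\in w\mathbb Z$ within distance $3w$. Hence $\Sigma\cap Q'$ is covered by $\sum N(x_0,w)$ closed discs of radius $4w$, the sum being over the four frames and over $O(1/w)$ lines.

On $\{\|z\|_\infty\le\Lambda\}$ this number has expectation $O(w^{-1-a})$ for every $a>\alpha_\kappa$. Markov's inequality and the Borel–Cantelli lemma give $\dim(\Sigma\cap Q')\le1+\alpha_\kappa$ almost surely. Countably many such squares cover $G$, respectively $\Omega$. The limit $\kappa\downarrow(1-2H)/3$ gives $(11+2H)/6$, and $\kappa=1/2$ gives $(15+4H)/8$. □

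Together with Theorem 3.7 and Corollary 3.8, this proves statements (i)–(iii) of the introduction.

## 5. Active set and strict complementarity

A *multiplier* for (1.2), with $g=1$, is a field $\lambda\in L^\infty(\Omega)^2$ such that
$$|\lambda|\le1,\qquad u-\operatorname{div}\lambda=z,\qquad-\int_\Omega u\operatorname{div}\lambda=TV(u),$$
with vanishing normal trace if $\beta=0$. We write $u_\mu$ for the solution of (1.1). The following deterministic lemma adapts the support stability argument of [7].

**Lemma 5.1.** *Let $z\in L^\infty(\Omega)$, let $z_n\to z$ in $L^2$, and let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Let $u_n$ solve (1.2) with datum $z_n$ and with $|Du|$ replaced by $(1-\chi/n)|Du|$. Then $|Du_n|(Q)=0$ for each compact $Q\subset\Omega\setminus\Sigma$ and all large $n$.*

*Proof.* Strong convexity gives $u_n\to u$ in $L^2$. Suppose the claim fails. By the coarea formula there are, along a subsequence, sets $E_n=\{u_n>r_n\}$ with boundary points $\mathbf x_n\to\mathbf x\in Q$. The levels can be chosen so that $E_n$ minimizes the weighted version of $J_{r_n}$, and also the same functional with $r_n-z_n$ replaced by $u_n-z_n$.

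The functions $|u_n-z_n|^2$ are equi-integrable. Compare $E_n$ with $E_n\setminus D_t$ and $E_n\cup D_t$, where $D_t$ is the disc of radius $t$ about $\mathbf x_n$. The Cauchy–Schwarz and isoperimetric inequalities give, as in [7],
$$\min\{|E_n\cap D_t|,\ |D_t\setminus E_n|\}\ge ct^2\quad\text{for }t\le t_0,$$
with $c$ and $t_0$ independent of $n$. As $u_n$ is bounded in $L^2$, the levels $r_n$ are bounded. A subsequence of $E_n$ therefore converges in $L^1$ to a minimal set $E$. The density bound shows that $\mathbf x\in\partial E\subset\Sigma$, a contradiction. □

**Theorem 5.2.** *Assume (1.3) and $f\in L^\infty(\Omega)$. Suppose that $H<1/4$, or that $H<1/2$ and $f$ is locally Lipschitz on an open set of full measure. Then almost surely $|\Sigma|=0$, and the following holds.*

*(a) There is a multiplier with $\operatorname{ess\,sup}_Q|\lambda|<1$ for every compact $Q\subset\Omega\setminus\Sigma$. In particular $|\lambda|<1$ almost everywhere.*

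*(b) Let $\Omega$ be convex and $\beta=1$. On each compact $Q\subset\Omega\setminus\Sigma$ we have $\nabla u_\mu=0$ almost everywhere for all small $\mu$. In particular $|\{\nabla u_\mu\ne0\}|\to0$ as $\mu\to0$.*

*Proof.* Theorem 4.1 gives $|\Sigma|=0$.

(a) Apply Lemma 5.1 with $z_n=z$ and $\operatorname{supp}\chi\subset\Omega\setminus\Sigma$. For large $n$ the weighted and unweighted costs agree at $u_n$. The weighted cost never exceeds the unweighted one, so $u_n=u$. The optimality condition of the weighted problem then provides a multiplier with $|\lambda|\le1-\chi/n$. Choose functions $\chi_j$, $j\ge1$, such that the interiors of $\{\chi_j=1\}$ increase to $\Omega\setminus\Sigma$. If $\lambda_j$ are the corresponding multipliers, then $\sum_j2^{-j}\lambda_j$ has the required property.

(b) On a convex domain the Dirichlet resolvent $R_t=(I-t\Delta)^{-1}$ satisfies $\int|\nabla R_tv|\le\int|\nabla v|$ for $v\in H_0^1(\Omega)$. See [2, 3]; nonsmooth convex domains follow by exhaustion. As in [2], we test the variational inequality for $u_\mu$ with $R_tu_\mu$ and obtain
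$$\mu\|\Delta R_tu_\mu\|_{L^2}^2\le(z-u_\mu,-\Delta R_tu_\mu).$$
Let $t\to0$. Then $e_\mu=-\mu\Delta u_\mu$ belongs to $L^2$, and
$$\|e_\mu\|_{L^2}^2\le(z-u_\mu,e_\mu)\le(z,e_\mu).$$
So $e_\mu$ is bounded in $L^2$. It tends to zero in distributions, hence weakly, and by the last inequality strongly. Finally, $u_\mu$ solves (1.2) with datum $z-e_\mu$, because $TV$ with $\beta=1$ is the relaxation of $\int|\nabla v|$ on $H_0^1(\Omega)$. Lemma 5.1 with $\chi=0$, applied along any sequence $\mu\to0$, completes the proof. □

Part (a) is the function space counterpart of the strict complementarity condition assumed in [12, (3.18)]. Under the hypotheses of part (b), the active set of (1.1) exhausts the image, up to a null set, as $\mu\to0$.
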